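# Dimension-Free Forgetting for Markov-Switching Multifractal Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood-based inference in the Markov-switching multifractal model runs a filter on $2^k$ states, usually at parameter values that did not generate the data. For arbitrary data, classical theory bounds the memory of this filter by the waiting time until all $k$ volatility components switch on the same day. We show that the waiting time for two switches suffices. For every sequence of returns, the initial condition is forgotten at an exponential rate of at least $\gamma_1^2/4$, where $\gamma_1$ is the smallest switching probability, whatever the number of components. The bound is sharp up to a factor of two in the exponent. It improves further whenever the log-likelihood is curved in the scale parameter. We also represent the likelihood as a weighted count of network flows, which gives a fully polynomial randomized approximation scheme for it at all data and parameter values.

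## 1 Introduction

The Markov-switching multifractal (hereafter, MSM) model of Calvet and Fisher (2004) writes the variance of a return as a product of $k$ hidden two-state components, renewed at very different frequencies. Its likelihood, score and forecasts all come from the Hamilton filter. Czellar, Frazier and Renault (2020) (hereafter, CFR) treat $k$ as a parameter and find $k=18$ for the S&P500. Their approximate maximum likelihood method runs the filter under a constraint known to be false, and sets the initial state aside as asymptotically irrelevant.

This raises a quantitative question. How long does the initial state matter when there are many components and the data do not come from the model that the filter assumes?

The general theory of hidden Markov models gives a discouraging answer. With switching probabilities $\gamma_1\le\dots\le\gamma_k$, it guarantees forgetting only after about $\prod_i(2/\gamma_i)$ periods. At the estimates of CFR this is more than $10^{51}$ days.

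The main contribution of this paper is to replace this product of $k$ factors by $(2/\gamma_1)^2$, for every sequence of returns. The square is necessary. Returns can pin down the number of components in the high state, and a component can then switch only if another switches the opposite way. Our result says that no data set can create a worse obstruction.

The proof has two ingredients.

- First, we run three filters together, at scales $\sigma/c$, $\sigma$ and $c\sigma$, where $c$ is the ratio of adjacent volatility levels. At each state they define a quadratic form with a single positive eigenvalue, and Bayes' rule preserves this property.
- Second, each prediction step strengthens the property by a fixed margin that does not depend on $k$.

The two false scales also have a statistical meaning. They show that the filter forgets at least as fast as the data reveal the scale, as measured by a second difference of the log-likelihood.

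Finally, the factorization of the transition matrix used in the proof turns the likelihood into a weighted count of integer flows. A recent theorem of Chen and Liu (2026) then approximates it to any relative accuracy in polynomial time.

Section 2 gives the setup and discusses earlier work. Section 3 states the results on forgetting, and Section 4 applies them. Section 5 concludes. Proofs are in Appendices A, B and C.

## 2 Multifractal Filters vs General Hidden Markov Filters

### 2.1 Model Setup

Returns satisfy
$$r_t=\sigma\Big(\prod_{i=1}^kM_{i,t}\Big)^{1/2}u_t,$$
where the $u_t$ are i.i.d. with density $f_u$ and independent of the components. The components are independent chains on $\{m_0,2-m_0\}$, with $1<m_0<2$. At each date, component $i$ is redrawn uniformly with probability $\gamma_i$. CFR take $\gamma_i=\bar\gamma b^{i-k}$. We allow any $0<\gamma_1\le\dots\le\gamma_k\le1$, and set
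$$q_i=\frac{\gamma_i}{2-\gamma_i},\qquad q_*=\prod_{i=1}^kq_i,\qquad \rho=1-q_1^2,\qquad c=\Big(\frac{m_0}{2-m_0}\Big)^{1/2}.$$

We identify the state with the set $x\subseteq E=\{1,\dots,k\}$ of components equal to $m_0$. We write $x+i$ and $x-i$ for adding and removing $i$. The transition matrix is
$$P=\frac{A}{\prod_i(1+q_i)},\qquad A(x,y)=\prod_{i\in x\triangle y}q_i .$$
Volatility in state $x$ is $\sigma_*c^{|x|}$, with $\sigma_*=\sigma(2-m_0)^{k/2}$. Hence $r_t$ enters the filter through
$$g_t(s)=\frac1{\sigma_*c^s}f_u\Big(\frac{r_t}{\sigma_*c^s}\Big),\qquad s\in\mathbb Z. \tag{1}$$

**Assumption A1 (*Log-Concave Measurement*):** For all $t$ and $s$, $g_t(s)>0$ and $g_t(s)^2\ge g_t(s-1)g_t(s+1)$.

For a function $F$ of the state, define
$$K_tF(x)=\sum_yP(x,y)g_t(|y|)F(y),\qquad K^\pm_tF(x)=\sum_yP(x,y)g_t(|y|\pm1)F(y).$$
By (1), $K_t^\pm$ is $K_t$ with $\sigma$ replaced by $c^{\pm1}\sigma$. The filter started from state $x$ at date $0$ is
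$$\pi_n^x(f)=\frac{K_1\cdots K_nf(x)}{K_1\cdots K_n1(x)} .$$
The filter $\pi_n^\mu$ started from a distribution $\mu$ is a mixture of the $\pi_n^x$. We measure memory by
$$\delta_n=\sup_{\mu,\nu}\ \max_{\mathcal X\subseteq 2^E}|\pi_n^\mu(\mathcal X)-\pi_n^\nu(\mathcal X)| .$$
Lastly, $\ell_n(\sigma)$ is the likelihood of $r_1,\dots,r_n$ under the stationary (uniform) initial distribution, and $L_n(\sigma)=n^{-1}\log\ell_n(\sigma)$.

### 2.2 Illustrative Examples

**Example 1: *Gaussian and Student Returns*.** Up to an affine function of $s$, $\log g_t(s)$ is $-\kappa c^{-2s}$ for Gaussian $u_t$ and $-\frac{\nu+1}2\log(1+\kappa c^{-2s})$ for Student $u_t$. Here $\kappa\ge0$ is proportional to $r_t^2$. Both functions are concave, so Assumption A1 holds for every return.

**Example 2: *Multifractal Durations*.** Chen, Diebold and Schorfheide (2013) use exponential durations whose intensity is the product of the components. Up to an affine function, $\log g_t(s)=-\kappa c^{2s}$, and Assumption A1 again holds.

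**Example 3: *Aggregated Binary Chains*.** Propositions 1 and 2 below use only Assumption A1, and not the form (1). They therefore cover sums of binary chains observed in additive noise with a positive log-concave density.

### 2.3 Comparison with Existing Approaches

#### 2.3.1 Mixing Conditions à la Atar and Zeitouni (1997)

The standard bounds for arbitrary data rest on the contraction coefficient of Birkhoff (1957); see Atar and Zeitouni (1997) and Le Gland and Mevel (2000). For the matrix $P$ they give
$$\limsup_n\delta_n^{1/n}\le\frac{1-q_*}{1+q_*}. \tag{2}$$
To our knowledge, this is the best available rate for the MSM filter that is uniform in the data. Proposition 3 shows that it cannot be improved without using the shape of $g_t$.

#### 2.3.2 Dimension-Free Bounds à la Whiteley (2021)

The closest earlier result is due to Whiteley (2021). For a linear Gaussian signal and log-concave likelihoods, he shows that the filter contracts at least as fast as the signal, in any dimension. His proof couples diffusions, and Proposition 3 shows that his conclusion is false for binary components.

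Rebeschini and van Handel (2015) and Rimella and Whiteley (2022) obtain dimension-free bounds under strong mixing, when each observation depends on few coordinates. In the MSM model, one observation depends on all components, and these are very persistent.

#### 2.3.3 The Geometry of Polynomials

Quadratic forms with one positive eigenvalue are the basis of the theory of log-concave and Lorentzian polynomials (Anari et al., 2019; Brändén and Huh, 2020). When only one function is involved, the closure properties in Appendix A belong to that theory. Such forms also drive the counting algorithms of OpenAI (2026) and Chen and Liu (2026), and we borrow from this line of work the idea of using them as potentials. The continuous prototype is the variance inequality of Brascamp and Lieb (1976). What we add is the recursion at three scales and its strict contraction.

Rayudu and Takahashi (2026) and Bravyi et al. (2026) derive spectral gaps that are uniform in the number of spins from zero-free regions of generating polynomials. Assumption A1 does not supply their zero-freeness hypothesis.

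## 3 Forgetting of the Initial Condition

### 3.1 A Bound for Arbitrary Data

Call $\phi$ a *product function* if $\phi(x)=w_0\prod_{i\in x}w_i$ with all $w_i>0$. Let
$$\|f\|_\nabla^2=\max_x\sum_{i\notin x}[f(x+i)-f(x)]^2 .$$
The basic inequality bounds the effect of changing one initial component. Its constants do not involve $k$.

**Proposition 1:** Under Assumption A1, let $\phi$ be a product function, let $f$ be any function, and set
$$h=K_1\cdots K_n\phi,\qquad h^\pm=K_1^\pm\cdots K_n^\pm\phi,\qquad F(x)=\frac{\pi_n^x(f\phi)}{\pi_n^x(\phi)} .$$
Then, for every $x$ and $i\notin x$,
$$[F(x+i)-F(x)]^2\le2\Lambda\,\rho^{2n}\|f\|_\nabla^2,\qquad\text{where}\quad \Lambda=\frac{h^-(x+i)\,h^+(x)}{h(x+i)\,h(x)}\le2 . \tag{3}$$
In particular, $|F(x+i)-F(x)|\le2\rho^n\|f\|_\nabla$. $\Box$

Our main result follows.

**Proposition 2:** Under Assumption A1, for every $n\ge1$ and all observations,
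$$\delta_n\le2k^{3/2}\rho^n\le2k^{3/2}e^{-n\gamma_1^2/4}. \tag{4}$$
Moreover, for all initial distributions $\mu,\nu$ and every state $y$,
$$\left|\log\frac{\pi_n^\mu P(y)}{\pi_n^\nu P(y)}\right|\le4k^{3/2}\log(1/q_1)\,\rho^n . \tag{5}$$
$\Box$

Since (5) is a relative bound, it passes to the conditional log-likelihood of all later returns, however many there are and however unlikely they may be.

### 3.2 Sharpness

One might expect the filter to forget at rate $\gamma_1$, as the hidden chain does. Constant returns show that this is false. Write $\varrho=\liminf_n\delta_n^{1/n}$.

**Proposition 3:** In (i) and (ii), let $u_t$ be Gaussian and let $r_t=\sigma_*c$ for all $t$.

(i) For $k=2$,
$$\liminf_{m_0\uparrow2}\varrho\ge\frac{1-q_1q_2}{1+q_1q_2}.$$

(ii) Fix $k\ge2$, $b>1$ and $m_0$, and let $\gamma_i=\bar\gamma b^{i-k}$. Then $\varrho\ge1-O(\gamma_1^2)$ as $\bar\gamma\to0$.

(iii) Drop Assumption A1. Let $g_t(0)=g_t(k)=1$ and $g_t(s)=\eta$ otherwise. Then
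$$\liminf_{\eta\downarrow0}\varrho\ge\frac{1-q_*}{1+q_*}.\qquad\Box$$

As $\gamma_2\downarrow\gamma_1<1$, the bound in (i) tends to $(1-q_1^2)/(1+q_1^2)>\rho^2$. Thus $\rho^n$ cannot be replaced by $\rho^{2n}$ in (4), whatever the constant in front. Part (ii) shows that the quadratic order occurs for every number of components and every $m_0$. Part (iii) shows that the whole gain over (2) is due to log-concavity.

### 3.3 Memory and Information about the Scale

CFR replace unavailable derivatives of the log-likelihood by finite differences. In the same spirit, define
$$\mathcal I_n=2L_n(\sigma)-L_n(c\sigma)-L_n(\sigma/c).$$
This is a finite-difference version of the observed information about $\log\sigma$. Keeping the factor $\Lambda$ in (3) gives a bound that adapts to the data.

**Proposition 4:** Under (1) and Assumption A1, every sample satisfies $\mathcal I_n\ge0$ and
$$\delta_n\le\sqrt2\,k^{3/2}q_*^{-2}\,\rho^ne^{-n\mathcal I_n/2}. \tag{6}$$
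Suppose further that $f_u$ is standard Gaussian, and that the data have any density $p$ with finite Kullback–Leibler divergence $n\mathcal K$ from $\ell_n(\sigma)$. Then
$$\tfrac12E_p[\mathcal I_n]\ge\frac1{n_*}-\mathcal K,\qquad n_*=\sum_{i=1}^k\Big(\frac1{\gamma_i}-\frac12\Big)+\frac{\pi^2}{2\log^2c}. \tag{7}$$
$\Box$

The first assertion says that the MSM log-likelihood is concave along every grid $\{c^j\sigma:j\in\mathbb Z\}$.

For geometric switching probabilities, $\sum_i1/\gamma_i\le b/[(b-1)\gamma_1]$. For fixed $b$ and $m_0$, a rate of order $\gamma_1$ is therefore recovered on average whenever $\mathcal K\le1/(2n_*)$.

## 4 Applications

### 4.1 Evaluating the Likelihood

A direct evaluation of $L_T$ takes $O(4^kT)$ operations. The Kronecker structure of $P$ reduces this to $O(k2^kT)$ (Ghahramani and Jordan, 1997). Hameedi (2026) proposes a polynomial-time filter that carries forward only the marginal distribution of each component. The components are dependent given the returns, so this is a different recursion, and he reports disagreements with the Hamilton filter.

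**Assumption A2 (*Computability*):** Parameters and observations are rational numbers with at most $d$ binary digits each. Each $\log g_t(s)$, $0\le s\le k$, can be computed to within $\eta$ in time polynomial in $k$, $d$ and $\log(1/\eta)$.

This holds, for instance, for Gaussian returns.

**Proposition 5:** Under Assumptions A1 and A2, let $0<\varepsilon<1$. There are randomized algorithms that, with probability at least $3/4$, compute

(i) $\log\ell_T(\sigma)$ to within $\varepsilon$, in a number of operations polynomial in $k$, $T$, $d$ and $1/\varepsilon$;

(ii) $L_T(\sigma)$ to within $\varepsilon$, in $T\log(2T)$ times a number of operations polynomial in $k$, $1/\gamma_1$, $d$ and $1/\varepsilon$. $\Box$

Part (i) combines a flow representation of the likelihood with the algorithm of Chen and Liu (2026). Part (ii) adds Proposition 2. Their polynomial has high degree, so these are statements about complexity and not a practical substitute for the estimator of CFR.

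### 4.2 S&P500 Returns

CFR estimate $k=18$, $m_0=1.2708$, $\bar\gamma=0.1215$ and $b=1.5663$. The table reports the number of days over which each bound falls by a factor $e$, leaving aside the constants in front.

| Bound | Data covered | Days |
|---|---|---|
| Classical bound (2) | arbitrary | $2\times10^{51}$ |
| Proposition 2 | arbitrary | $1.1\times10^{9}$ |
| Proposition 4 | model-generated, on average | $4.7\times10^{4}$ |
| Hidden chain, $1/\gamma_1$ | no observations | $1.7\times10^{4}$ |

The worst-case guarantee is still much longer than their sample of 23,202 days. Even the memory of the hidden chain is comparable to the sample length.

## 5 Conclusion

However many components it has, and whatever data it is given, the MSM filter forgets at a rate of at least $\gamma_1^2/4$. The only property of the measurement density that matters is log-concavity in the number of high components. The same property makes the likelihood approximable in polynomial time.

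We have not closed the factor of two between Propositions 2 and 3. Nor have we determined the worst-case order when $b$, $\bar\gamma$ and $m_0$ are all fixed and $k\to\infty$, where it may be better than $\gamma_1^2$. Our argument does not cover multipliers with more than two values.

## Appendix A: Proofs of Main Results

### A.1 Two Lemmas

All quantities in (3) are continuous in the $\gamma_i$, so we may assume $q_i<1$ for all $i$.

Let $\partial_iF(x)=F(x+i)$ if $i\notin x$, and $\partial_iF(x)=0$ otherwise. These operators commute, and $\partial_i^2=0$. For $a=(a_0,\dots,a_k)$, put $\partial_a=a_0+\sum_{i\ge1}a_i\partial_i$.

Consider a triple $(G,U,V)$ of real functions of the state, with $G>0$. For $v=(a,\tau)\in\mathbb R^{k+2}$, define
$$Q_x(v)=\partial_a^2G(x)+2\tau\,\partial_aU(x)+\tau^2V(x),\qquad R_x(v)=\partial_aG(x)+\tau U(x).$$
Let $e_0,\dots,e_k$ be the coordinate vectors of $a$. Then $Q_x(e_0)=G(x)>0$, and $R_x(v)$ is the value $Q_x(v,e_0)$ of the associated bilinear form. Consequently, the following are equivalent:

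(a) $Q_x\le0$ on some linear hyperplane, that is, $Q_x$ has only one positive eigenvalue;

(b) $Q_x(v)\le0$ whenever $R_x(v)=0$;

(c) $Q_x(w)Q_x(v)\le Q_x(v,w)^2$ for all $v$ and all $w$ with $Q_x(w)>0$.

Indeed, if (c) fails, then $Q_x$ is positive definite on a plane, which contradicts (a). Taking $w=e_0$ in (c) gives (b), and (b) implies (a).

We call the triple *Lorentzian* if these conditions hold at every $x$. No sign is imposed on $U$ or $V$. Primes will denote a transformed triple and its forms.

**Lemma 1 (*Updating*):** Let $(G,U,V)$ be Lorentzian, and let $g$ be positive and log-concave. Then the triple
$$G'(x)=g(|x|-1)G(x),\qquad U'(x)=g(|x|)U(x),\qquad V'(x)=g(|x|+1)V(x)$$
is Lorentzian.

*Proof.* Fix $x$, and write $g_-,g_0,g_+$ for the values of $g$ at $|x|-1$, $|x|$, $|x|+1$. Obtain $\hat v$ from $v$ by multiplying $a_0$ by $g_0/g_+$. Comparing coefficients,
$$Q'_x(v)=g_+Q_x(\hat v)-\Big(\frac{g_0^2}{g_+}-g_-\Big)G(x)a_0^2\le g_+Q_x(\hat v).$$
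Hence (a) holds for $Q'_x$. $\Box$

**Lemma 2 (*Prediction*):** Let $(G,U,V)$ be Lorentzian. Then $(G',U',V')=(PG,PU,PV)$ is Lorentzian. Moreover, for every $x$,
$$R'_x(a,\tau)=0\quad\Longrightarrow\quad\rho^2\,\partial_a^2G'(x)+2\tau\,\partial_aU'(x)+\tau^2V'(x)\le0 . \tag{8}$$

*Proof.* We may replace $P$ by $A$. The identity
$$\begin{pmatrix}1&q\\q&1\end{pmatrix}=\begin{pmatrix}1&0\\q&1\end{pmatrix}\begin{pmatrix}1&0\\0&1-q^2\end{pmatrix}\begin{pmatrix}1&q\\0&1\end{pmatrix} \tag{9}$$
gives $A=\prod_lD_lS_lB_l$, where
$$B_l=1+q_l\partial_l,\qquad S_lF(x)=(1-q_l^2)^{1\{l\in x\}}F(x),\qquad D_lF(x)=F(x)+q_l1\{l\in x\}F(x-l).$$
Operators with different indices commute. We first show that each of them, applied to all three functions, preserves the Lorentzian property.

*Step 1: the operators $B_l$ and $S_l$.* Let $l\notin x$ and $\alpha>0$. We claim that $Q_x+\alpha Q_{x+l}$ satisfies (a). Since $\partial_l^2=0$,
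$$Q_x(v+\lambda e_l)=Q_x(v)+2\lambda R_{x+l}(v),\qquad R_x(v+\lambda e_l)=R_x(v)+\lambda G(x+l).$$
Suppose that $R_x(v)+\alpha R_{x+l}(v)=0$, and put $\lambda=R_{x+l}(v)/G(x+l)$. Then $R_x(v+\alpha\lambda e_l)=0$, so (b) gives
$$Q_x(v)\le-2\alpha\lambda^2G(x+l).$$
By (c), $Q_{x+l}(v)\le\lambda^2G(x+l)$. Therefore $Q_x(v)+\alpha Q_{x+l}(v)\le0$, which proves the claim.

The operator $1+\alpha\partial_l$ replaces $Q_x$ by $Q_x+\alpha Q_{x+l}$ when $l\notin x$, and leaves it unchanged when $l\in x$. It therefore preserves the Lorentzian property. So does $S_l$, which rescales $a_l$ when $l\notin x$ and rescales $Q_x$ when $l\in x$.

*Step 2: the operators $D_l$.* Let $l\notin x$. At the state $x+l$, the form produced by $D_l$ is $q_l(Q_x+q_l^{-1}Q_{x+l})$, evaluated with $a_l$ set to zero. It satisfies (a) by Step 1.

To treat the state $x$, apply more generally $\prod_{i\in J}D_i$, with $J\subseteq E\setminus x$. For $z\subseteq E\setminus x$, the image $F'$ of any function $F$ satisfies
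$$F'(x\cup z)=\prod_{i\in z}\big(\partial_i+q_i1\{i\in J\}\big)F(x).$$
Put $\hat v=v+(\sum_{i\in J}q_ia_i)e_0$. Since $(\partial_i+q_i)^2=2q_i\partial_i+q_i^2$, we obtain
$$R'_x(v)=R_x(\hat v),\qquad Q'_x(v)+\sum_{i\in J}\Delta_ia_i^2=Q_x(\hat v), \tag{10}$$
where
$$\Delta_i=2q_iG(x+i)+q_i^2G(x)=2q_iG'(x+i)-q_i^2G'(x).$$
As $\Delta_i>0$, taking $J=\{l\}$ proves (b) at $x$. Thus $D_l$, and hence $A$, preserves the Lorentzian property.

*Step 3: the margin.* From now on, $(G',U',V')=(AG,AU,AV)$. Fix $x$, and apply the factors $D_i$ with $i\notin x$ last. The triple to which they are applied is Lorentzian, so (10) gives
$$R'_x(v)=0\quad\Longrightarrow\quad Q'_x(v)+\sum_{i\notin x}\Delta_ia_i^2\le0,\qquad \Delta_i=2q_iG'(x+i)-q_i^2G'(x). \tag{11}$$
For $i\notin x$, we have $A(x+i,y)=A(x,y)\xi_i(y)$, where $\xi_i(y)=1/q_i$ if $i\in y$ and $\xi_i(y)=q_i$ otherwise. Write $\langle\psi\rangle=\sum_yA(x,y)G(y)\psi(y)$. With sums taken over $i\notin x$,
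$$\partial_a^2G'(x)=\Big\langle\Big(a_0+\sum_ia_i\xi_i\Big)^2-\sum_ia_i^2\xi_i^2\Big\rangle\ge-\sum_ia_i^2\langle\xi_i^2\rangle .$$
Both values of $\xi_i$ satisfy $0\le\xi_i-q_i\le\rho\xi_i$. Hence
$$\Delta_i=\langle\xi_i^2-(\xi_i-q_i)^2\rangle\ge(1-\rho^2)\langle\xi_i^2\rangle .$$
It follows that $\sum_i\Delta_ia_i^2\ge-(1-\rho^2)\partial_a^2G'(x)$. Substitution in (11) proves (8). $\Box$

### A.2 Proof of Proposition 1

Start from $G_n=h_n=H_n=\phi$ and $U_n=f\phi$, and recurse backwards:
$$G_{t-1}=K_t^-G_t,\qquad h_{t-1}=K_th_t,\qquad U_{t-1}=K_tU_t,\qquad H_{t-1}=K_t^+H_t .$$
Then $(G_0,h_0,H_0)=(h^-,h,h^+)$ and $U_0=Fh$.

The form of the triple $(\phi,\phi,\phi)$ at $x$ is
$$\phi(x)\Big[\Big(a_0+\tau+\sum_{i\notin x}a_iw_i\Big)^2-\sum_{i\notin x}a_i^2w_i^2\Big],$$
which satisfies (a). By Lemmas 1 and 2, every $(G_t,h_t,H_t)$ is Lorentzian.

Let $\kappa_t=\rho^{2(n-t)}\|f\|_\nabla^2$. We prove by backward induction that, for all $x$, $a$ and $\tau$,
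$$\partial_ah_t(x)=0\quad\Longrightarrow\quad\partial_a^2G_t(x)+2\tau\,\partial_aU_t(x)\le\tau^2\kappa_tH_t(x). \tag{12}$$
For $t=n$, the left side of the inequality equals
$$\phi(x)\sum_{i\notin x}\big\{-a_i^2w_i^2+2\tau a_iw_i[f(x+i)-f(x)]\big\},$$
which is at most $\tau^2\|f\|_\nabla^2\phi(x)$.

Suppose that (12) holds at $t$. For every real $z$, the triple
$$(G_t,\ U_t+zh_t,\ -\kappa_tH_t)$$
is Lorentzian, because its form is nonpositive on the hyperplane $\partial_ah_t(x)=0$. By Lemmas 1 and 2, the triple $(G_{t-1},U_{t-1}+zh_{t-1},-\kappa_tH_{t-1})$ satisfies (8), for every $z$.

Now fix $x$, fix $a$ with $\partial_ah_{t-1}(x)=0$, and fix $\tau\ne0$. Since $h_{t-1}(x)>0$, some $z$ makes the premise of (8) hold. The conclusion of (8) does not involve $z$, and reads
$$\rho^2\partial_a^2G_{t-1}(x)+2\tau\,\partial_aU_{t-1}(x)\le\tau^2\kappa_tH_{t-1}(x).$$
Replacing $\tau$ by $\rho^2\tau$ and dividing by $\rho^2$ gives (12) at $t-1$. The case $\tau=0$ follows by continuity.

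It remains to use (12) at $t=0$. Fix $x$ and $i\notin x$, and write $x'=x+i$ and $\Delta F=F(x')-F(x)$. Take $\tau=1$ and $a=\lambda[e_i-e_0h(x')/h(x)]$. Then
$$\partial_ah(x)=0,\qquad\partial_aU_0(x)=\lambda h(x')\Delta F,\qquad\partial_a^2h^-(x)\ge-2\lambda^2\frac{h^-(x')h(x')}{h(x)} .$$
With $\lambda=h(x)\Delta F/[2h^-(x')]$, inequality (12) yields
$$\frac{h(x)h(x')}{2h^-(x')}(\Delta F)^2\le\kappa_0h^+(x).$$
This is the first inequality in (3).

For the second, apply (c) to $(h^-,h,h^+)$ with $w$ the coordinate vector of $\tau$. This gives $h^+(x)\,\partial_a^2h^-(x)\le[\partial_ah(x)]^2$ for all $a$. For $a=h(x')e_0+h(x)e_i$, we have
$$\partial_a^2h^-(x)\ge2h(x)h(x')h^-(x'),\qquad\partial_ah(x)=2h(x)h(x').$$
Hence $\Lambda\le2$. $\Box$

### A.3 Proof of Proposition 2

Both bounds are preserved by mixtures, so it suffices to compare two initial states $x$ and $x'$. These are joined by at most $k$ changes of one component.

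For (4), apply Proposition 1 with $\phi=1$ and $f$ an indicator, so that $\|f\|_\nabla\le\sqrt k$. Then use $q_1\ge\gamma_1/2$.

For (5), fix states $y,y'$. For $0\le s\le1$, put
$$\phi_s=P(\cdot,y)^{1-s}P(\cdot,y')^s,\qquad f=\log P(\cdot,y')-\log P(\cdot,y).$$
Each $\phi_s$ is a product function, and $\|f\|_\nabla\le2\sqrt k\log(1/q_1)$. Also,
$$\frac d{ds}\log\pi_n^x(\phi_s)=\frac{\pi_n^x(f\phi_s)}{\pi_n^x(\phi_s)} .$$
Applying Proposition 1 and integrating over $s$ gives
$$\left|\log\frac{\pi_n^xP(y')}{\pi_n^{x'}P(y')}-\log\frac{\pi_n^xP(y)}{\pi_n^{x'}P(y)}\right|\le4k^{3/2}\log(1/q_1)\rho^n .$$
The log-ratio of two probability vectors has a nonnegative maximum and a nonpositive minimum. Its absolute value is therefore bounded by its oscillation. $\Box$

### A.4 Proof of Proposition 4

Take $\phi=1$. The averages of $h^-,h,h^+$ over states are $\ell^-=\ell_n(\sigma/c)$, $\ell=\ell_n(\sigma)$ and $\ell^+=\ell_n(c\sigma)$.

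By Step 1 of Lemma 2, applying $\prod_l(1+\partial_l)$ to $(h^-,h,h^+)$ gives a Lorentzian triple. Its value at $x=\emptyset$ is $2^k(\ell^-,\ell,\ell^+)$. Condition (c) gives $\ell^-\ell^+\le\ell^2$, that is, $\mathcal I_n\ge0$.

Since $P(x,y)\ge q_*P(x',y)$ for all $x,x',y$, each of $h^-,h,h^+$ is within a factor $1/q_*$ of its average. Hence $\Lambda\le q_*^{-4}e^{-n\mathcal I_n}$. Inequality (6) now follows from (3), as in the proof of (4).

For (7), Jensen's inequality gives
$$\frac n2E_p[\mathcal I_n]=-n\mathcal K-E_p\log\frac{\sqrt{\ell^-\ell^+}}p\ge-n\mathcal K-\log\int\sqrt{\ell^-\ell^+}\,dr .$$
It remains to bound the integral by $e^{-n/n_*}$.

Put $Y_t=\log(|r_t|/\sigma_*)/\log c-k/2$. Under $\ell^\pm$,
$$Y_t=\pm1+\frac12\sum_i\epsilon_{i,t}+\frac{\log|u_t|}{\log c},$$
where the $\epsilon_{i,t}\in\{-1,1\}$ are independent stationary chains. By the Cauchy–Schwarz inequality,
$$\int\sqrt{\ell^-\ell^+}\,dr\le\Big(E_{\ell^+}e^{-\lambda\sum_tY_t}\;E_{\ell^-}e^{\lambda\sum_tY_t}\Big)^{1/2}. \tag{13}$$

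For the chains we use
$$E\,e^{\beta\sum_t\epsilon_{i,t}}\le e^{n\beta^2/(2q_i)},$$
a special case of León and Perron (2004). To check it for $\beta\ge0$, diagonalize the $2\times2$ transfer matrix. The left side is at most $\cosh\beta\cdot\mu(\beta)^{n-1}$, where
$$\mu(\beta)=\frac{\cosh\beta+(\sinh^2\beta+q_i^2)^{1/2}}{1+q_i},\qquad(\log\mu)'=\frac{\sinh\beta}{(\sinh^2\beta+q_i^2)^{1/2}}\le\frac{\tanh\beta}{q_i}\le\frac\beta{q_i}.$$
Since $\mu(0)=1$ and $\cosh\beta\le e^{\beta^2/2}$, the bound follows. Negative $\beta$ follows by symmetry.

For the noise, if $0\le\pi s/2\le1$, the reflection formula for the gamma function gives
$$E|u_t|^s\,E|u_t|^{-s}=\frac1{\cos(\pi s/2)}\le e^{\pi^2s^2/4}.$$

Take $\lambda=2/n_*$ and $s=\lambda/\log c$. The condition on $s$ holds because
$$n_*=\frac12\Big(\sum_i\frac1{q_i}+\frac{\pi^2}{\log^2c}\Big)\ge\frac\pi{\log c}.$$
The right side of (13) is then at most $\exp[n(-\lambda+\lambda^2n_*/4)]=e^{-n/n_*}$. $\Box$

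## Appendix B: Proof of Proposition 3

In all three cases, $g_t=g$ does not depend on $t$. Let $\Gamma$ be the diagonal matrix with entries $g(|x|)$. Let $\lambda_1>\lambda_2\ge0$ be the two largest eigenvalues of the positive semidefinite matrix $W=\Gamma^{1/2}A\Gamma^{1/2}$. Let $\psi_1>0$ and $\psi_2$ be corresponding eigenvectors of $A\Gamma$. Then
$$\frac{\pi_n^x(\psi_2)}{\pi_n^x(\psi_1)}=\Big(\frac{\lambda_2}{\lambda_1}\Big)^n\frac{\psi_2(x)}{\psi_1(x)} .$$
The ratio $\psi_2/\psi_1$ is not constant, and the left side is a Lipschitz function of $\pi_n^x$. Therefore $\varrho\ge\lambda_2/\lambda_1$.

In (i) and (ii), we may normalize $g(s)=z\,e^{(1-z^2)/2}$, where $z=c^{1-s}$. Then $g(1)=1$. For $s\ne1$, we have $g(s)<1$, and $g(s)\to0$ as $m_0\uparrow2$.

(i) As $m_0\uparrow2$, $W$ tends to a matrix whose only nonzero block is
$$\begin{pmatrix}1&q_1q_2\\q_1q_2&1\end{pmatrix}.$$
The eigenvalues of this block are $1\pm q_1q_2$.

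(ii) Split the states into the $k$ singletons and the rest. The singleton block of $W$ is $I+O(\bar\gamma^2)$. Since $k\ge2$, interlacing gives $\lambda_2\ge1-O(\bar\gamma^2)$.

The off-diagonal blocks are $O(\bar\gamma)$. For small $\bar\gamma$, the remaining block is at most $(1-\kappa)I$, with $\kappa>0$ fixed. Thus, for $v=(v_1,v_2)$,
$$v^\top Wv\le(1+O(\bar\gamma^2))|v_1|^2+O(\bar\gamma)|v_1||v_2|+(1-\kappa)|v_2|^2\le(1+O(\bar\gamma^2))|v|^2 .$$
Hence $\lambda_1\le1+O(\bar\gamma^2)$. Finally, $\bar\gamma$ is a fixed multiple of $\gamma_1$.

(iii) Argue as in (i), with the states $\emptyset$ and $E$, for which $A(\emptyset,E)=q_*$. $\Box$

## Appendix C: Proof of Proposition 5

We use the following case of Chen and Liu (2026, Corollary C.22). Let each arc $e$ of a directed graph carry a capacity $d_e$ and an explicitly listed rational table $w_e(0),\dots,w_e(d_e)$. Assume that each table is nonzero, nonnegative and log-concave, with interval support. Then there is a fully polynomial randomized approximation scheme for $\sum_j\prod_ew_e(j_e)$. The sum runs over integer flows $0\le j_e\le d_e$ that are conserved at every vertex.

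### C.1 The Likelihood as a Count of Flows

Take vertices $o_0,\dots,o_T$, and vertices $p_{it},p'_{it}$ for $i\in E$ and $1\le t\le T$. The arcs are as follows.

| Arc | Table |
|---|---|
| $p_{it}\to p'_{it}$ | $(1,1)$ |
| $p'_{it}\to p_{i,t+1}$, for $t<T$ | $(1,1-q_i^2)$ |
| $p'_{it}\to o_t$ | $(1,q_i)$ if $t<T$, and $(1,1)$ if $t=T$ |
| $o_{t-1}\to p_{it}$ | $(1,q_i)$ if $t>1$, and $(1,1)$ if $t=1$ |
| $o_t\to o_{t-1}$ | $(g_t(0),\dots,g_t(k))$ |

Given a flow, let $x_t$ and $z_t$ be the sets of indices $i$ that use the first and second types of arc at date $t$. Conservation at the vertices $p_{it}$ and $p'_{it}$ forces $z_t\subseteq x_t\cap x_{t+1}$, and determines the flow on the third and fourth types. Conservation at $o_0,o_1,\dots$ then forces the flow on $o_t\to o_{t-1}$ to equal $|x_t|$. Conversely, every such choice of sets defines a flow.

By (9),
$$A(x,y)=\sum_{z\subseteq x\cap y}\ \prod_{i\in z}(1-q_i^2)\prod_{i\in x\setminus z}q_i\prod_{i\in y\setminus z}q_i .$$
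Summing over the $z_t$, the total weight of all flows is therefore
$$\sum_{x_1,\dots,x_T}\ \prod_{t<T}A(x_t,x_{t+1})\prod_{t\le T}g_t(|x_t|)=2^k\prod_i(1+q_i)^{T-1}\,\ell_T(\sigma).$$

### C.2 Rounding

The tables $g_t$ must be replaced by rational log-concave tables of polynomial length. Choose a rational $\eta$ between one half of $\varepsilon/[8T(k^2+1)]$ and that value. The sequence $\log g_t(s)-\eta s^2$ has second differences at most $-2\eta$.

Approximate this sequence to within $\eta/4$, and subtract its maximum, keeping track of the constant. The result is still concave. Discard the entries below $-B$, where $B$ is an integer of polynomial size with
$$B\ge\log(8/\varepsilon)+T\sum_i\log(2/\gamma_i).$$
The remaining entries form an interval. Replace their exponentials by rationals, with logarithmic error at most $\eta/4$. The total error in any second difference is at most $2\eta$, so the tables are log-concave. They also have polynomial length.

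The perturbation and rounding change the log-weight of each retained path by at most $T\eta(k^2+1)\le\varepsilon/8$. After normalization, the discarded paths contribute at most $e^{-B}$ in total. A path that attains the maximum at every date contributes at least $\prod_i(\gamma_i/2)^T$. Truncation therefore removes at most a fraction $\varepsilon/8$ of the sum. Running the approximation scheme with relative error $\varepsilon/4$ proves (i).

### C.3 Windows

Let
$$n=\Big\lceil q_1^{-2}\log\big(8k^{3/2}\log(e/q_1)/\varepsilon\big)\Big\rceil .$$
For $t>n+1$, consider the conditional density of $r_t$ given all earlier returns, and its conditional density given only the last $n$. Each has the form $\sum_y\pi P(y)g_t(|y|)$, where the two filters $\pi$ are run on the same $n$ returns from different initial distributions. By (5), their logarithms differ by at most $\varepsilon/2$. For $t\le n+1$, we keep the whole past.

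Each resulting conditional density is a ratio of two stationary likelihoods with at most $n+1$ observations. Use (i) to compute the logarithm of each to within $\varepsilon/4$. Taking the median of $O(\log(2T))$ runs reduces each failure probability to $1/(8T)$. Averaging over $t$ and applying a union bound proves (ii). $\Box$
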